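\documentclass[a4paper,fontsize=10pt]{scrartcl}
\usepackage[english]{babel}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\AVaR}{AVaR}

\begin{document}
\title{Robust risk aggregation up to one summand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
We study the sum of $d$ integrable risks with known marginals whose joint law lies in a first order Wasserstein ball, for the $\ell_1$-metric, around an arbitrary reference measure. We describe the set of all distributions of the sum by explicit inequalities, up to an error of the size of one summand. For bounded risks the error is at most the largest range of a single risk, whatever the dimension. Under a uniform $p$-th moment bound it is $O(d^{1/p})$ in $L^p$. For $\{0,1\}$-valued risks the description is exact.

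Up to this error, the best case for all risk measures consistent with the convex order is the winsorized reference loss. For bounded risks the worst case Value at Risk is given, up to the same error, by a formula with one threshold per risk. It reduces to a scalar equation as long as the solution of that equation does not exceed the comonotone Value at Risk. For large homogeneous monotone one-factor portfolios we determine exactly all limit laws of the average loss and the limiting worst case Value at Risk.
\end{abstract}

\section{Introduction}
\subsection{Motivation}

A bank usually knows the laws of its individual losses far better than the dependence between them. Eckstein, Kupper and Pohl \cite{EKP} therefore fix the marginals and admit every joint law within a given transportation distance of a reference model. They prove a duality theorem for this ambiguity set and evaluate the dual problem with neural networks, one objective at a time. Behind all these computations lies a single question:
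\begin{center}
Which distributions can the total loss have in this ambiguity set?
\end{center}
An answer gives the best and the worst case for all law-invariant risk measures at once, including the Value at Risk.

De Vecchi, Nendel and Vanduffel \cite{DNV} recently found the worst case Average Value at Risk. They also found the worst case Value at Risk for exchangeable Bernoulli reference models at high confidence levels. We know of no sharp result for the Value at Risk under a general reference model, for the best case problem, or for the set of attainable laws.

A simple exact answer cannot be expected, because deciding whether the total loss can be constant is already NP-hard. We show that the whole difficulty is confined to an error of the size of one summand. Up to this error the question has an explicit answer for every reference model and every radius.

\subsection{Overview}

Let $X=(X_1,\dots,X_d)$ have the reference law $\bar\mu$, with integrable marginals $\bar\mu_1,\dots,\bar\mu_d$. We write $\Sigma x=x_1+\dots+x_d$ and $S=\Sigma X$. With $d_c$ the transportation distance for the cost $c(x,y)=\|x-y\|_1$, and for a radius $\rho>0$, the object of interest is
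\[
\mathcal S_\rho:=\big\{\text{law of }\Sigma Y:\ Y\sim\mu\in\Pi(\bar\mu_1,\dots,\bar\mu_d),\ d_c(\bar\mu,\mu)\le\rho\big\}.
\]
Here $\Pi(\bar\mu_1,\dots,\bar\mu_d)$ is the set of couplings. The size of one summand is measured by
\[
L_\infty:=\max_i\operatorname{diam}(\operatorname{supp}\bar\mu_i),\qquad
L_p:=2\inf_{a\in\R^d}\Big(\sum_{i=1}^d\E|X_i-a_i|^p\Big)^{1/p}\quad(1\le p<\infty).
\]

A \emph{chain} of length $K\ge0$ is a sequence $t^1\le\dots\le t^K$ in $\R^d$, completed by $t^0=-\infty$ and $t^{K+1}=+\infty$. Inequalities between vectors, the operations $\wedge,\vee$ and the median $\med$ of three vectors are understood coordinatewise. For a random variable $T$, defined jointly with $X$, put
\begin{equation}\label{eq:Delta}
\Delta(T):=\sup_{\text{chains}}\Big\{\sum_{k=0}^K\E\big(T-\Sigma\med(t^k,X,t^{k+1})\big)^+-\sum_{k=1}^K\sum_{i=1}^d\E(X_i-t_i^k)^+\Big\},
\end{equation}
and let
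\[
\mathcal T_\rho:=\big\{\text{law of }T:\ T\text{ integrable},\ \E T=\E S,\ \Delta(T)\le\rho/2\big\}.
\]
Our main result, Theorem \ref{thm:main}, states that $\mathcal S_\rho\subseteq\mathcal T_\rho$ and that every $T$ in the definition of $\mathcal T_\rho$ is within $L^p$-distance $L_p$ of an attainable total loss, for all $p\in[1,\infty]$.

In the language of \cite{EKP}, a chain corresponds to the dual functions $h_i(y)=\sum_k(y-t^k_i)^+$, which are ReLU networks with $K$ neurons and unit weights. No fixed $K$ suffices for all $T$ and $d$. For two central problems, however, the supremum collapses.

\emph{Best case.} If $T$ is smaller than $S$ in convex order, then $K=0$ suffices. It follows that $\mathcal T_\rho$ has a least element in convex order. It is the law of $\med(a,S,b)$, where $\E(a-S)^+=\E(S-b)^+=\rho/2$, until $a$ and $b$ meet at $\E S$ (Theorem \ref{thm:best}).

\emph{Value at Risk.} Here $K=1$ suffices. This gives a number $v$ such that, for bounded risks, the worst case $\VaR_\alpha$ lies in $[v-L_\infty,v]$ (Theorem \ref{thm:var}). The number $v$ is the solution of
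\begin{equation}\label{eq:scalar}
2\int_\alpha^1\big(v-\VaR_u(S)\big)^+du=\rho
\end{equation}
whenever this solution is at most $\max\{\AVaR_\alpha(S),\sum_i\VaR_\alpha(X_i)\}$. Beyond that point the worst case is in general not determined by the marginals and the law of $S$.

The explicit formulas use the unweighted cost. Remark \ref{rem:cost} gives a less explicit version of the main result for other separable costs. The error $L_p$ is negligible for large portfolios of comparable risks if $p>1$, but not when one risk dominates the others.

Section \ref{sec:results} contains the general results. Section \ref{sec:examples} gives examples showing that they are sharp, and a class of smooth models for which \eqref{eq:scalar} holds without error at small radii. Section \ref{sec:factor} treats large one-factor portfolios.

\subsection{Related literature}

\subsubsection*{Risk aggregation}
With marginal information only, the worst case Value at Risk of two risks is due to Makarov \cite{Mak} and R\"uschendorf \cite{Rue}. The set of attainable laws of the sum was studied in \cite{BJW}. Mao and Wang \cite{MW} showed that for many identically distributed risks it approaches, after scaling, the set of laws below the marginal in convex order. For the asymptotic equivalence of the worst case VaR and AVaR see \cite{PWW,EWW}. These results concern the case $\rho=\infty$. Our Lemma \ref{lem:round} is a conditional version of the fact, used in \cite{PWW,EWW}, that bounded risks can be coupled to have a nearly constant sum. Its proof uses the exchange idea of the rearrangement algorithm \cite{PR}.

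\subsubsection*{Model ambiguity}
Duality for Wasserstein balls with fixed marginals is due to Gao and Kleywegt \cite{GK} and to \cite{EKP}. VaR bounds for other distances between copulas are given in \cite{LP}. The closest work is \cite{DNV}. In our normalization, its Theorem 25 states that for integrable risks
\begin{equation}\label{eq:DNV}
\sup_{\mathcal S_\rho}\AVaR_\alpha=\min\Big\{\AVaR_\alpha(S)+\frac{\rho}{2(1-\alpha)},\ \sum_{i=1}^d\AVaR_\alpha(X_i)\Big\}.
\end{equation}
Its Theorem 27 gives the worst case VaR for exchangeable Bernoulli references with default probability above $1-\alpha$. Theorem \ref{thm:var} below is exact for all Bernoulli references, all default probabilities and all levels. For a single risk without marginal constraint, equation \eqref{eq:scalar} without the factor $2$ is known from \cite{LMWW}.

\subsubsection*{Matrices with given line sums}
For Bernoulli risks and finitely many equally likely scenarios, we ask for a nearest $0$--$1$ matrix with given row and column sums. Existence of such a matrix is the Gale--Ryser theorem \cite{Gale,Ryser}, and finding a nearest one is a minimum cost flow problem. Chains play the role of integer node potentials in that problem. That cutting both tails gives the flattest element of an $\ell_1$-ball is known in majorization theory \cite{HOS}. The point of Theorem \ref{thm:best} is that, up to one summand, this element can be reached at no extra cost while all $d$ marginals are kept.

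\section{Results}\label{sec:results}

Only joint laws matter, and we enlarge the probability space whenever further randomness is needed. A \emph{rearrangement} is a random vector $Y$, defined jointly with $X$, such that $Y_i\sim\bar\mu_i$ for all $i$. Since $\E Y_i=\E X_i$,
\[
C(Y):=\sum_{i=1}^d\E(Y_i-X_i)^+=\tfrac12\,\E\|Y-X\|_1 .
\]
Optimal couplings exist, so $\mathcal S_\rho$ consists of the laws of $\Sigma Y$ for rearrangements with $C(Y)\le\rho/2$. We use the upper quantile $\VaR_\alpha(\eta)=\max\{s:\PP(\eta\ge s)\ge1-\alpha\}$ and
\[
\AVaR_\alpha(\eta)=\frac1{1-\alpha}\int_\alpha^1\VaR_u(\eta)\,du=\min_{t\in\R}\Big\{t+\frac{\E(\eta-t)^+}{1-\alpha}\Big\},\qquad 0<\alpha<1.
\]
The convex order is denoted by $\cx$.

\subsection{Duality}

We first prescribe the total loss only in conditional mean. Fix a random vector $\xi$, defined jointly with $X$, and let $\G=\sigma(\xi)$. A \emph{target} is a $\G$-measurable $T$ with values in $[-\infty,\infty)$ such that $A=\{T>-\infty\}$ has positive probability and $T$ is integrable on $A$. We use $0\cdot(-\infty)=0$. For a chain $\mathbf t$ of length $K$ define
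\begin{gather*}
X^k:=\med(t^k,X,t^{k+1}),\qquad M_k:=\Sigma X^k,\qquad P_k:=\sum_{i=1}^d(X_i-t^k_i)^+,\\
\Lambda_{\mathbf t}(T):=\sum_{k=0}^K\E\big(T-\E[M_k\mid\G]\big)^+-\sum_{k=1}^K\E P_k .
\end{gather*}
Let $\Delta_K(T)$ be the supremum of $\Lambda_{\mathbf t}(T)$ over chains of length $K$, and $\Delta(T)=\sup_K\Delta_K(T)$. If $X$ is $\G$-measurable, this agrees with \eqref{eq:Delta}.

The numbers $X^0_i\le\dots\le X_i^K$ are the numbers $X_i,t^1_i,\dots,t^K_i$ in increasing order. Hence
\begin{equation}\label{eq:sort}
\sum_{k=0}^K(y-X_i^k)^+=(y-X_i)^++\sum_{k=1}^K(y-t_i^k)^+,\qquad y\in\R.
\end{equation}
Inserting $y=Y_i$ and using $Y_i\sim\bar\mu_i$, we get for every rearrangement and every chain
\begin{equation}\label{eq:cost}
C(Y)=\sum_{k=0}^K\sum_{i=1}^d\E(Y_i-X_i^k)^+-\sum_{k=1}^K\E P_k .
\end{equation}

The next lemma turns a scalar multiplier into a curve of thresholds and a rearrangement.

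\begin{lemma}\label{lem:curve}
Let $K\ge0$ be an integer and let $Z$ be a random variable with an atomless law whose support is $[0,K+1]$. There is a nondecreasing map $t:\R\to[-\infty,\infty]^d$, equal to $-\infty$ on $(-\infty,0]$, finite on $(0,K)$ and equal to $+\infty$ elsewhere, such that with
\[
X(z):=\med\big(t(z-1),X,t(z)\big),\qquad 0<z<K+1,
\]
the vector $Y=X(Z)$ is a rearrangement.
\end{lemma}

\begin{proof}
Put
\[
H_i(z,y):=\PP(Z>z+1,\,X_i\le y)-\PP(Z\le z,\,X_i>y).
\]
This function is continuous and nonincreasing in $z$, and right-continuous and nondecreasing in $y$. For $0<z<K$ its limits as $y\to-\infty$ and $y\to+\infty$ are $-\PP(Z\le z)<0$ and $\PP(Z>z+1)>0$. So $t_i(z):=\min\{y:H_i(z,y)\ge0\}$ is finite and nondecreasing on $(0,K)$, and $t_i(z)>y$ if and only if $H_i(z,y)<0$. Extend $t_i$ as in the statement.

Fix $i$ and $y$. Since $H_i(0,y)\ge0\ge H_i(K,y)$, the function $H_i(\cdot,y)$ has a largest zero $z_y$ in $[0,K]$. Then $t_i(z)>y$ for $z>z_y$ and $t_i(z)\le y$ for $z<z_y$. Therefore
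\begin{align*}
\PP(Y_i>y)&=\PP(Z>z_y+1,\,X_i\le y)+\PP(Z>z_y,\,X_i>y)\\
&=\PP(X_i>y)+H_i(z_y,y)=\PP(X_i>y).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:dual}
For every target $T$ and every $K\ge0$,
\begin{align}
\Delta_K(T)&=\min_Y\Big\{C(Y)+(K+1)\,\E\big(T-\E[\Sigma Y\mid\G]\big)^+\Big\},\label{eq:dualK}\\
\Delta(T)&=\min\big\{C(Y):\ \E[\Sigma Y\mid\G]\ge T\big\},\label{eq:dual}
\end{align}
where $Y$ ranges over all rearrangements and $\min\emptyset=\infty$.
\end{theorem}

\begin{proof}
1) For every chain and every rearrangement,
\[
\big(T-\E[M_k\mid\G]\big)^+\le\big(T-\E[\Sigma Y\mid\G]\big)^++\sum_{i=1}^d\E\big[(Y_i-X_i^k)^+\mid\G\big].
\]
Taking expectations, summing over $k$ and using \eqref{eq:cost} gives ``$\le$'' in \eqref{eq:dualK}.

2) Identify a rearrangement with the law of $(\xi,X,Y)$. These laws form a convex and weakly compact set. Let $\mathcal Z$ be the set of $\G$-measurable $Z$ with $0\le Z\le(K+1)\one_A$, and put
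\[
F(Y,Z):=C(Y)+\E[Z(T-\Sigma Y)].
\]
The objective in \eqref{eq:dualK} equals $\sup_{Z\in\mathcal Z}F(Y,Z)$, and $F$ is affine in each argument.

Moreover $F(\cdot,Z)$ is weakly continuous. The marginals are fixed and integrable, so $C(Y)$ and $\E[z(\xi)Y_i]$ are continuous for bounded continuous $z$. For $Z,Z'$ with values in $[0,K+1]$ and $R>0$,
\begin{equation}\label{eq:ui}
\E|(Z-Z')Y_i|\le R\,\E|Z-Z'|+(K+1)\,\E\big[|X_i|\one_{\{|X_i|>R\}}\big]
\end{equation}
uniformly in $Y$. This extends the continuity to Borel functions $z$.

For a function that is affine in each of two variables from convex sets, and continuous in the first one on a compact set, the minimax theorem \cite{Fan} gives $\min\sup=\sup\min$. To prove \eqref{eq:dualK} it thus remains to show
\begin{equation}\label{eq:goal}
\min_YF(Y,Z)\le\Delta_K(T)\qquad\text{for all }Z\in\mathcal Z.
\end{equation}

3) Fix $Z\in\mathcal Z$. Let $V,V'$ be independent standard uniform variables, independent of $(\xi,X)$. For $n\ge2$ set
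\[
Z_n:=\one_A\big((1-V^n)Z+V^n(K+1)V'\big)+\one_{A^c}V'/n .
\]
The law of $Z_n$ is atomless with support $[0,K+1]$, and $Z_n\to Z$ almost surely. Lemma \ref{lem:curve}, applied to $Z_n$, gives $t(\cdot)$, $X(\cdot)$ and a rearrangement $Y^n=X(Z_n)$.

For $v\in(1/n,1)$ consider the chain $t^k=t(v+k-1)$, for which $X^k=X(v+k)$. The event $B_k=\{Z_n>v+k\}$ is contained in $A$. It is measurable with respect to $(\xi,V,V')$, and $\E[M_k\mid\G]=\E[M_k\mid\xi,V,V']$. Hence
\[
\E\big(T-\E[M_k\mid\G]\big)^+\ge\E[\one_{B_k}(T-M_k)]=\E[\one_{B_k}(T-\Sigma Y^n)]+\sum_{i=1}^d\E(Y^n_i-X_i^k)^+ .
\]
The equality holds because $X(\cdot)$ is nondecreasing, so that $Y^n\ge X^k$ on $B_k$ and $Y^n\le X^k$ off $B_k$. Summing over $k$ and using \eqref{eq:cost},
\[
\Delta_K(T)\ge C(Y^n)+\E[N_n(v)(T-\Sigma Y^n)],\qquad N_n(v):=\sum_{k=0}^K\one_{\{Z_n>v+k\}} .
\]
The vector $Y^n$ does not depend on $v$. Averaging over $v\in(1/n,1)$ therefore replaces $N_n(v)$ by $Z_n':=\frac n{n-1}\int_{1/n}^1N_n(v)\,dv$. We have $0\le Z_n'\le(K+1)\one_A$, and $Z_n'\to Z$ almost surely because $\int_0^1N_n(v)\,dv=Z_n$. By \eqref{eq:ui} and dominated convergence, $\Delta_K(T)\ge F(Y^n,Z)-o(1)$. This proves \eqref{eq:goal}.

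4) The inequality ``$\le$'' in \eqref{eq:dual} follows from \eqref{eq:dualK}. If $\Delta(T)<\infty$, a minimizer in \eqref{eq:dualK} satisfies $C(Y)\le\Delta(T)$ and $\E(T-\E[\Sigma Y\mid\G])^+\le\Delta(T)/(K+1)$. By step 2 both functionals are lower semicontinuous. Any limit point of these minimizers as $K\to\infty$ is therefore feasible in \eqref{eq:dual} and costs at most $\Delta(T)$.
\end{proof}

\subsection{Attainable total losses}

The cost of a rearrangement depends only on the laws of the pairs $(X_i,Y_i)$. We use the remaining freedom to concentrate the sum near its conditional mean.

\begin{lemma}\label{lem:round}
Let $X$ be $\G$-measurable. For every rearrangement $Y$ there is a rearrangement $Y'$ such that $(\xi,Y_i')$ and $(\xi,Y_i)$ have the same law for each $i$, and
\[
\big\|\Sigma Y'-\E[\Sigma Y\mid\G]\big\|_p\le L_p\qquad\text{for all }p\in[1,\infty].
\]
In particular $C(Y')=C(Y)$ and $\E[\Sigma Y'\mid\G]=\E[\Sigma Y\mid\G]$. If all risks are $\{0,1\}$-valued, then $|\Sigma Y'-\E[\Sigma Y\mid\G]|<1$ almost surely.
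\end{lemma}

\begin{proof}
Let $\psi(x)=\sqrt{1+x^2}$. The laws of $(\xi,Y')$ with the prescribed laws of the pairs $(\xi,Y_i')$ form a weakly compact set, so one of them minimizes $\E\psi(\Sigma Y')$. Given $\xi$, let $Y''$ be a conditionally independent copy of this minimizer $Y'$, and put
\[
B:=\big\{|\Sigma Y'-\Sigma Y''|>\max_i|Y_i'-Y_i''|\big\}.
\]
On $B$, exchange $Y_i'$ and $Y_i''$ for the first $i$ with $(Y_i'-Y_i'')(\Sigma Y'-\Sigma Y'')>0$.

This rule is symmetric in the two vectors, so the new pair is again exchangeable given $\xi$. It also preserves each unordered pair $\{Y_i',Y_i''\}$. Hence both new vectors are admissible in the minimization. On $B$ the two new sums lie strictly between the old ones and have the same total. Since $\psi$ is strictly convex, minimality forces $\PP(B)=0$.

Now $\Sigma Y'-\E[\Sigma Y\mid\G]=\E[\Sigma Y'-\Sigma Y''\mid\xi,Y']$. By Jensen's inequality its $L^p$-norm is at most $\|\max_i|Y_i'-Y_i''|\|_p\le L_p$. For $\{0,1\}$-valued risks, $\PP(B)=0$ implies that the conditional law of $\Sigma Y'$ is carried by two consecutive integers. This gives the last claim.
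\end{proof}

\begin{theorem}\label{thm:main}
For every reference law with integrable marginals and every $\rho>0$:
\begin{itemize}
\item[(a)] $\mathcal S_\rho\subseteq\mathcal T_\rho$.
\item[(b)] If $T$ is integrable, $\E T=\E S$, and the quantity \eqref{eq:Delta} satisfies $\Delta(T)\le\rho/2$, then there is a rearrangement $Y$ with $\E\|Y-X\|_1=2\Delta(T)\le\rho$, $\E[\Sigma Y\mid X,T]=T$ and
\[
\|\Sigma Y-T\|_p\le L_p\qquad\text{for all }p\in[1,\infty].
\]
\item[(c)] If all risks are $\{0,1\}$-valued, then $\mathcal S_\rho=\{\nu\in\mathcal T_\rho:\nu(\mathbb Z)=1\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\xi=(X,T)$. For $T=\Sigma Y$, formula \eqref{eq:dual} gives $\Delta(T)\le C(Y)$, which proves (a). In (b), formula \eqref{eq:dual} gives $Y$ with $C(Y)=\Delta(T)$ and $\E[\Sigma Y\mid\G]\ge T$. Both sides have mean $\E S$, so they are equal. Now apply Lemma \ref{lem:round}. If the risks are $\{0,1\}$-valued and $T$ is integer-valued, the lemma gives $\Sigma Y=T$, which proves (c).
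\end{proof}

\begin{corollary}\label{cor:risk}
Let $L_p<\infty$, and let $\mathcal R$ be a law-invariant functional on $L^p$ with Lipschitz constant $\kappa$. Then
\[
\sup_{\mathcal T_\rho}\mathcal R-\kappa L_p\le\sup_{\mathcal S_\rho}\mathcal R\le\sup_{\mathcal T_\rho}\mathcal R,\qquad
\inf_{\mathcal T_\rho}\mathcal R\le\inf_{\mathcal S_\rho}\mathcal R\le\inf_{\mathcal T_\rho}\mathcal R+\kappa L_p .
\]
\end{corollary}

This is immediate from (a) and (b). With $p=\infty$ and $\kappa=1$ it covers every monotone, cash-additive and law-invariant risk measure, convex or not. For $\AVaR_\alpha$ one can take any $p$ and $\kappa=(1-\alpha)^{-1/p}$.

\begin{remark}
The constant in front of $L_\infty$ is optimal. For $d=1$, a Bernoulli risk with mean $\varepsilon<1/2$, $T=\varepsilon$ and $\rho=1$, the error in (b) is $1-\varepsilon$. Next, let $X_i$ be independent and uniform on $\{0,a_i\}$ with $a_i\in\mathbb N$, and let $\rho\ge\Sigma a$. Then $\mathcal S_\rho$ contains a point mass if and only if the $a_i$ can be split into two groups with equal sums. So exact membership in $\mathcal S_\rho$ is NP-hard to decide. See \cite{Haus} for related hardness results.
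\end{remark}

\begin{remark}\label{rem:cost}
Let $c(x,y)=\sum_ic_i(x_i,y_i)$, where $c_i$ is continuous and $0\le c_i(x,y)\le g_i(x)+g_i(y)$ for some $g_i\in L^1(\bar\mu_i)$. This includes the weighted cost of the case study in \cite{EKP}. The minimax argument of step 2, with $\G=\sigma(X,T)$, gives for integrable $T$
\[
\min\big\{\E c(X,Y):\E[\Sigma Y\mid\G]=T\big\}=\sup_{Z\in L^\infty(\G)}\Big\{\E[ZT]+\sum_{i=1}^d\min_{Y_i\sim\bar\mu_i}\E\big[c_i(X_i,Y_i)-ZY_i\big]\Big\}.
\]
Lemma \ref{lem:round} preserves $\E c(X,Y)$. So Theorem \ref{thm:main} holds for the cost $c$, with the right-hand side in place of $2\Delta(T)$.
\end{remark}

Let $S^{\mathrm{co}}$ be the comonotone sum of the marginals. By Theorem \ref{thm:main}(b), every $T$ in the definition of $\mathcal T_\rho$ satisfies $T\cx S^{\mathrm{co}}$ and $\E|T-S|\le\rho$. For bounded risks these two one-dimensional conditions are also sufficient, at the price of a square root in the radius. Section \ref{ssec:stairs} shows that this price is necessary.

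\begin{proposition}\label{prop:sqrt}
Let $D:=\sum_i\operatorname{diam}(\operatorname{supp}\bar\mu_i)<\infty$, let $T\cx S^{\mathrm{co}}$, and put $w=\E|T-S|$. Then the quantity \eqref{eq:Delta} satisfies
\[
w\le2\Delta(T)\le4\sqrt{Dw}+7w .
\]
\end{proposition}

\begin{proof}
The lower bound is the case $K=0$. The variable $T$ takes values in a closed interval of length $D$. Partition $\R$ into $m$ equal pieces of this interval and two half-lines. Given a chain $\mathbf t$, keep for each cell only the first and the last threshold $t^k$ whose sum $\Sigma t^k$ lies in the cell. This gives a chain $\mathbf t'$ of length at most $2m+4$.

Consider a cell with first index $a$ and last index $b>a$. Let $M'=\Sigma\med(t^a,X,t^b)$ and
\[
g:=\sum_{k=a}^{b-1}(T-M_k)^+-(T-M')^+-\sum_{k=a+1}^{b-1}(T-\Sigma t^k)^+ .
\]
All numbers subtracted from $T$ here lie in $[\Sigma t^a,\Sigma t^b]$, and $\sum_{k=a}^{b-1}M_k=M'+\sum_{k=a+1}^{b-1}\Sigma t^k$. So $g=0$ unless $\Sigma t^a<T<\Sigma t^b$. In that case $g\le(T-M_a)^+\le D/m$, because $M_k\ge\Sigma t^k$. The sum of the terms $g$ over all cells is thus at most $D/m$.

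For each deleted threshold, $\E(T-\Sigma t^k)^+\le\E(S^{\mathrm{co}}-\Sigma t^k)^+\le\E P_k$. Hence $\Lambda_{\mathbf t}(T)\le\Lambda_{\mathbf t'}(T)+D/m$. Taking $Y=X$ in \eqref{eq:dualK} yields $2\Delta(T)\le(2m+5)w+2D/m$. Choose $m=\lceil\sqrt{D/w}\,\rceil$, or let $m\to\infty$ if $w=0$.
\end{proof}

\subsection{The best case}

Let $r=\frac12\min\{\rho,\E|S-\E S|\}$. Choose $a\le\E S\le b$ with $\E(a-S)^+=\E(S-b)^+=r$, and define the winsorized loss
\[
S_\rho:=\med(a,S,b).
\]
It equals the constant $\E S$ when $\rho\ge\E|S-\E S|$.

\begin{theorem}\label{thm:best}
For every reference law with integrable marginals and every $\rho>0$:
\begin{itemize}
\item[(a)] If $T\cx S$, then the quantity \eqref{eq:Delta} satisfies $2\Delta(T)=\E|T-S|$.
\item[(b)] The law of $S_\rho$ is the least element of $\mathcal T_\rho$ in convex order. If $\mathcal R$ is as in Corollary \ref{cor:risk} and nondecreasing in convex order, then
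\[
\mathcal R(S_\rho)\le\inf_{\mathcal S_\rho}\mathcal R\le\mathcal R(S_\rho)+\kappa L_p ,
\]
and one dependence structure achieves the upper bound for all such $\mathcal R$.
\item[(c)] If all risks are $\{0,1\}$-valued, then $\mathcal S_\rho$ itself has a least element in convex order. It is obtained by rounding $S_\rho$ to $\lfloor S_\rho\rfloor$ or $\lceil S_\rho\rceil$ at random, with conditional mean $S_\rho$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Fix a chain and let $R_k=\sum_i(t_i^k-X_i)^+$. Then $M_k=S+R_k-P_{k+1}$, where $R_0=P_{K+1}=0$. Since $M_0\le\dots\le M_K$, the sum $\sum_k(T-M_k)^+$ is the largest of the partial sums $\sum_{k<n}(T-M_k)$. Therefore
\begin{equation}\label{eq:max}
\sum_{k=0}^K(T-M_k)^+-\sum_{k=1}^KP_k=\max_{0\le n\le K+1}\Big\{n(T-S)-\sum_{1\le k<n}R_k-\sum_{n<k\le K}P_k\Big\}.
\end{equation}
We have $R_k\ge(\Sigma t^k-S)^+$ and $P_k\ge(S-\Sigma t^k)^+$. Inserting these lower bounds can only increase the right-hand side. It turns it into the same expression for the single risk $S$ and the scalar chain $(\Sigma t^k)_k$. By \eqref{eq:max} and \eqref{eq:sort} in dimension one, that expression equals
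\[
(T-S)^++\sum_{k=1}^K\big[(T-\Sigma t^k)^+-(S-\Sigma t^k)^+\big].
\]
Each bracket has nonpositive mean because $T\cx S$. So $\Delta(T)\le\E(T-S)^+=\frac12\E|T-S|$, and $K=0$ gives equality.

(b) We have $\E S_\rho=\E S$ and
\[
\E(S_\rho-y)^+=\begin{cases}\E S-y,&y\le a,\\ \E(S-y)^+-r,&a\le y\le b,\\0,&y\ge b.\end{cases}
\]
Thus $S_\rho\cx S$, and (a) gives $\Delta(S_\rho)=r\le\rho/2$. Now let $\E T=\E S$ and $\Delta(T)\le\rho/2$. If $r<\rho/2$, then $S_\rho$ is constant and $S_\rho\cx T$. Otherwise $\E(S-T)^+=\Delta_0(T)\le r$, and so
\[
\E(T-y)^+\ge\max\big\{\E S-y,\ \E(S-y)^+-r,\ 0\big\}\ge\E(S_\rho-y)^+ .
\]
The remaining claims follow from Theorem \ref{thm:main} with $T=S_\rho$.

(c) By Lemma \ref{lem:round}, the rearrangement constructed for $T=S_\rho$ has $\Sigma Y\in\{\lfloor S_\rho\rfloor,\lceil S_\rho\rceil\}$ with conditional mean $S_\rho$. So $\E(\Sigma Y-y)^+=\E(S_\rho-y)^+$ for integer $y$. For an integer-valued $\eta$, the function $y\mapsto\E(\eta-y)^+$ is affine between consecutive integers. The claim thus follows from (b).
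\end{proof}

In particular, the radius needed to make the total loss constant up to one summand is at most the mean absolute deviation of $S$.

\subsection{Value at Risk}

Fix $\alpha\in(0,1)$ and put
\[
\bar s:=\sum_{i=1}^d\AVaR_\alpha(X_i),\qquad s_0:=\max\Big\{\AVaR_\alpha(S),\ \sum_{i=1}^d\VaR_\alpha(X_i)\Big\}\le\bar s .
\]
In the next lemma $\G$ is arbitrary again.

\begin{lemma}\label{lem:one}
Let $A\in\G$ with $\PP(A)=1-\alpha$. Let $T=s$ on $A$ and $T=-\infty$ off $A$. If $s>\bar s$, then $\Delta(T)=\infty$. If $s\le\bar s$, then $\Delta(T)=\Delta_1(T)$.
\end{lemma}

\begin{proof}
If some $Y$ is feasible in \eqref{eq:dual}, then $s\le\sum_i\E[Y_i\mid A]\le\bar s$. This proves the first claim. Let $s\le\bar s$. Since $\Delta_0\le\Delta_1$ by \eqref{eq:dualK}, it suffices to shorten any chain of length $K\ge2$ without decreasing $\Lambda_{\mathbf t}(T)$.

If $\Sigma t^K\ge s$, delete $t^K$. The term with $M_K\ge\Sigma t^K$ was zero. The variable $M_{K-1}$ increases by $P_K$, which loses at most $\E P_K$. This is regained because the term $-\E P_K$ disappears.

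Otherwise $\Sigma t^2<s$, and we delete $t^1$. This replaces $M_0$ and $M_1$ by the single variable $\Sigma(X\wedge t^2)=M_0+M_1-\Sigma t^1$. All three are at most $s$. Hence $\Lambda_{\mathbf t}(T)$ increases by
\[
\E P_1-(1-\alpha)(s-\Sigma t^1)\ge(1-\alpha)(\bar s-s)\ge0.\qedhere
\]
\end{proof}

For an event $A$ and $t\in\R^d$ let
\[
G(s,A,t):=\E\Big[\one_A\Big(\big(s-\Sigma(X\wedge t)\big)^++\big(s-\Sigma(X\vee t)\big)^+\Big)\Big]-\sum_{i=1}^d\E(X_i-t_i)^+ ,
\]
and define
\[
\Gamma(s):=\min_{\PP(A)=1-\alpha}\ \sup_{t\in\R^d}G(s,A,t),\qquad
v_\alpha(\rho):=\max\{s\le\bar s:\ \Gamma(s)\le\rho/2\}.
\]
The minimum is attained because the laws of $(X,\one_A)$ form a weakly compact set on which $G$ is continuous. Finally, let $J(s):=\int_\alpha^1(s-\VaR_u(S))^+du$, and let $s(\rho)$ be the unique solution of $J(s)=\rho/2$, which is equation \eqref{eq:scalar}.

\begin{theorem}\label{thm:var}
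For every reference law with integrable marginals and every $\rho>0$:
\begin{itemize}
\item[(a)] For all $s\in\R$,
\begin{equation}\label{eq:sandwich}
J(s)\le\Gamma(s)\le J(s)+(1-\alpha)(s-s_0)^+\le2J(s).
\end{equation}
Hence $v_\alpha(\rho)=s(\rho)$ whenever $s(\rho)\le s_0$, and always $\bar s\wedge s(\rho/2)\le v_\alpha(\rho)\le\bar s\wedge s(\rho)$.
\item[(b)] One has
\[
v_\alpha(\rho)-L_\infty\le\sup_{\mathcal S_\rho}\VaR_\alpha\le v_\alpha(\rho).
\]
For $p<\infty$ and $0<\delta<\alpha$, the supremum is also at least $v_{\alpha-\delta}(\rho)-\delta^{-1/p}L_p$.
\item[(c)] If all risks are $\{0,1\}$-valued, then $\sup_{\mathcal S_\rho}\VaR_\alpha=\lfloor v_\alpha(\rho)\rfloor$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) As all $t_i\to\infty$, $G(s,A,t)$ tends to $\E[\one_A(s-S)^+]\ge J(s)$. This is the first inequality. The last one holds because $J(s)\ge(1-\alpha)(s-\AVaR_\alpha(S))^+$.

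For the middle inequality write $S=\VaR_U(S)$ with $U$ standard uniform, and take $A=\{U>\alpha\}$. Fix $t$ and let $P=\sum_i(X_i-t_i)^+$. Then $\Sigma(X\wedge t)=S-P$ and $(s-S+P)^+=(s-S)^++P-P\wedge(S-s)^+$. Therefore
\begin{equation}\label{eq:excess}
G(s,A,t)-J(s)=\E\Big[\one_A\Big(\big(s-\Sigma(X\vee t)\big)^+-P\wedge(S-s)^+\Big)\Big]-\E[\one_{A^c}P].
\end{equation}
We bound this in two ways.

If $\Sigma t\ge s$, then \eqref{eq:excess} is nonpositive. Otherwise $P\ge(S-s)^+$. Since $\Sigma(X\vee t)\ge S$, \eqref{eq:excess} is then at most $\E[\one_A(s-S)]=(1-\alpha)(s-\AVaR_\alpha(S))$.

For the second bound let $q_i=\VaR_\alpha(X_i)$. If $y<q_i$, then $\PP(X_i>y)\ge\PP(A)$, and so $\PP(A,\,X_i\le y)\le\PP(A^c,\,X_i>y)$. Integrating over $t_i<y<q_i$ gives
\[
\E\big[\one_A(q_i-X_i\vee t_i)^+\big]\le\E\big[\one_{A^c}(X_i-t_i)^+\big].
\]
As $(s-\Sigma(X\vee t))^+\le(s-\Sigma q)^++\sum_i(q_i-X_i\vee t_i)^+$, \eqref{eq:excess} is at most $(1-\alpha)(s-\Sigma q)^+$.

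This proves \eqref{eq:sandwich}. The function $\Gamma$ is thus finite and vanishes for $s\le\VaR_\alpha(S)$. It is nondecreasing and Lipschitz by its definition. So $v_\alpha(\rho)$ is well defined, and the claims about it follow.

(b) With $\xi=(X,\one_A)$ and $T$ as in Lemma \ref{lem:one} we have $\Delta_1(T)=\sup_tG(s,A,t)$. Let $C(Y)\le\rho/2$ and $s=\VaR_\alpha(\Sigma Y)$. Choose $A\subseteq\{\Sigma Y\ge s\}$ with $\PP(A)=1-\alpha$. Then $\E[\Sigma Y\mid\G]\ge T$, so $\Delta(T)\le\rho/2$. Lemma \ref{lem:one} gives $s\le v_\alpha(\rho)$.

Conversely, let $s=v_\alpha(\rho)$ and let $A$ attain $\Gamma(s)$. Lemma \ref{lem:one} and Theorem \ref{thm:dual} give $Y$ with $C(Y)\le\rho/2$ and $\E[\Sigma Y\mid\G]\ge s$ on $A$. The vector $Y'$ of Lemma \ref{lem:round} satisfies $\Sigma Y'\ge s-L_\infty$ on $A$. For $p<\infty$, carry out the same construction at level $\alpha-\delta$. By Markov's inequality, the error in Lemma \ref{lem:round} exceeds $\delta^{-1/p}L_p$ with probability at most $\delta$.

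(c) Here $\Sigma Y'$ is an integer and exceeds $v_\alpha(\rho)-1$ on $A$. All attainable values of $\VaR_\alpha$ are integers.
\end{proof}

Applying Theorem \ref{thm:var} to $-X$ at level $1-\alpha$ gives the corresponding results for the best case lower $\alpha$-quantile.

\section{Examples}\label{sec:examples}

\subsection{Three default indicators}

Let $d=3$, $\alpha=1/3$ and $s=2$. Compare two reference models with three equally likely scenarios each:
\[
\text{I:}\quad(1,0,0),\ (1,0,0),\ (0,1,1);\qquad\qquad\text{II:}\quad(1,0,0),\ (0,0,1),\ (1,1,0).
\]
They have the same marginals and the same law of $S$. In both, $\bar s=2$, $s_0=3/2$ and $J(2)=1/3$, so \eqref{eq:sandwich} reads $1/3\le\Gamma(2)\le2/3$.

In model I the threshold $t=(1,0,0)$ gives $G(2,A,t)=4/3-2/3$ for every $A$. Hence $\Gamma(2)=2/3$. In model II, moving the default of the first obligor from the first scenario to the second gives $C(Y)=1/3$ and $\VaR_\alpha(\Sigma Y)=2$. Hence $\Gamma(2)=1/3$.

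So both bounds in \eqref{eq:sandwich} are attained. In contrast to \eqref{eq:DNV}, the worst case VaR depends on more than the marginals and the law of $S$. This is not a rounding effect. Repeat each coordinate $m$ times and take $\rho=2m/3$. Then $L_\infty=1$ and the worst case VaR is $2m$ in model II. In model I the repeated threshold gives $\Gamma(s)\ge\frac43s-2m$ for $m\le s\le2m$, so the worst case is at most $7m/4$.

\subsection{A staircase which needs long chains}\label{ssec:stairs}

Let $T$ be uniform on $\{0,\dots,d\}$. Let $X_i=1$ if $T>i$ or $T=i-1$, and $X_i=0$ otherwise. Then $X_i$ has the law of $\one_{\{T\ge i\}}$, so $T$ has the law of $S^{\mathrm{co}}$. Moreover $S=T$ unless $T\in\{0,d\}$, and $w=\E|T-S|=2/(d+1)$.

Suppose a rearrangement satisfies $\E[\Sigma Y\mid T]=T$. On $\{T=d\}$ all coordinates equal one, which exhausts the event $\{Y_d=1\}$. Descending induction shows $Y_i=\one_{\{T\ge i\}}$ for all $i$. Hence $\Delta(T)=d/(d+1)$, that is, $2\Delta(T)=dw\ge\sqrt{Dw}$ with $D=d$. So Proposition \ref{prop:sqrt} is sharp up to a constant factor. By \eqref{eq:dualK}, $\Delta_K(T)\le(K+1)/(d+1)$. Chains of length at least $d-1$ are therefore needed in \eqref{eq:Delta}.

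\subsection{Smooth risks in any dimension}

For smooth models and small radii, equation \eqref{eq:scalar} holds without any error.

\begin{proposition}
Let $d\ge2$. Suppose that each $X_i$ has a bounded unimodal density $f_i$, and that the conditional law of $S-X_i$ given $X_i$ has a uniformly bounded density. Then for each $\alpha$ there is $\rho_0>0$ such that $\sup_{\mathcal S_\rho}\VaR_\alpha=s(\rho)$ for all $0<\rho\le\rho_0$.
\end{proposition}

\begin{proof}
The inequality ``$\le$'' is part of Theorem \ref{thm:var}. Let $q=\VaR_\alpha(S)$, $s=s(\rho)$ and $\delta=s-q$. Then $\delta\downarrow0$ as $\rho\downarrow0$. As $S$ has a density, $\PP(S>q)=1-\alpha>0$. So there are interior points $b_i$ of the supports with $\Sigma b>q$. Choose $\kappa$ which bounds the conditional densities and satisfies $f_i(x)\le\kappa f_i(y)$ for $x\le y\le b_i$. This is possible because $f_i$ is bounded and unimodal. Take $\rho$ so small that
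\[
s+d\delta\le\Sigma b\qquad\text{and}\qquad\kappa^2\delta\le(1-2\kappa\delta)/d .
\]

On $\{q\le S<s\}$ some index satisfies $X_i\le b_i-\delta$. Let $B_i$ be the part of this event on which $i$ is the first such index. On $B_i$ raise $X_i$ to $X_i'=s-(S-X_i)$. The measure $\PP(B_i,\,X_i'\in dy)$ has a density bounded by
\[
\one_{\{y\le b_i\}}\int_{y-\delta}^y\kappa f_i(x)\,dx\le\kappa^2\delta f_i(y).
\]

Split the event $\{S\notin[q,s+\delta)\}$ into $E_1,\dots,E_d$ by an independent uniform label. The measure $\PP(E_i,\,X_i\in dy)$ has density at least $(1-2\kappa\delta)f_i(y)/d$. By further randomization we find $E_i'\subseteq E_i$ and $X_i''$ with
\[
\PP\big(E_i',\,(X_i'',X_i)\in\cdot\,\big)=\PP\big(B_i,\,(X_i,X_i')\in\cdot\,\big).
\]
On $E_i'$ lower $X_i$ to $X_i''$. This is a decrease of at most $\delta$.

The resulting vector $Y$ is a rearrangement. It satisfies $C(Y)=\E[\one_{\{q\le S<s\}}(s-S)]=J(s)=\rho/2$, and $\Sigma Y\ge s$ on $\{S\ge q\}$.
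\end{proof}

The assumptions hold for nondegenerate normal vectors and for the two independent standard uniforms in \cite[Section 4.2]{EKP}. In the latter case, for $\alpha\ge1/2$ and small $\rho$, the worst case VaR is $2-\sqrt{2-2\alpha}+\delta$, where $\delta$ is the smallest positive root of $\sqrt{2-2\alpha}\,\delta^2-\delta^3/3=\rho$.

\section{Case study: Large one-factor portfolios}\label{sec:factor}

Let $U$ be standard uniform. Let $X_1,X_2,\dots$ be integrable and conditionally i.i.d.\ given $U$, with a conditional law that is stochastically nondecreasing in $U$. An example is the Gaussian copula with a constant nonnegative correlation and any integrable marginal. For the portfolio $(X_1,\dots,X_d)$ we take the radius $\rho=rd$ with a fixed $r>0$. The functions
\[
m_{a,b}(u):=\E[\med(a,X_1,b)\mid U=u],\qquad m:=m_{-\infty,\infty},
\]
are nondecreasing. In the limit $d\to\infty$ the error of one summand disappears, even without higher moments.

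\begin{theorem}\label{thm:factor}
In this setting the following holds.
\begin{itemize}
\item[(a)] A law $\nu$ with quantile function $q$ is a weak limit point of laws of $\Sigma Y^d/d$, where the law of $\Sigma Y^d$ belongs to $\mathcal S_{rd}$ and $d\to\infty$, if and only if $\nu$ has mean $\E X_1$ and
\begin{equation}\label{eq:limit}
\sum_{k=0}^K\int_0^1\big(q-m_{t^k,t^{k+1}}\big)^+du-\sum_{k=1}^K\E(X_1-t^k)^+\le\frac r2
\end{equation}
for all chains in $\R$.
\item[(b)] As $d\to\infty$, $\frac1d\sup_{\mathcal S_{rd}}\VaR_\alpha$ converges to $v^\infty:=\max\{s\le\AVaR_\alpha(X_1):\gamma_\alpha(s)\le r/2\}$, where
\[
\gamma_\alpha(s):=\sup_{t\in\R}\Big\{\int_\alpha^1\big[(s-m_{-\infty,t})^++(s-m_{t,\infty})^+\big]du-\E(X_1-t)^+\Big\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Write $\Delta^U$ for the functional of Theorem \ref{thm:dual} for the single risk $X_1$ and $\xi=U$. Condition \eqref{eq:limit} says that $\Delta^U(q(U))\le r/2$.

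(a) Let $C(Y^d)\le rd/2$, and let $T_d=\Sigma Y^d/d$ converge in law to $\nu$ along a subsequence. Since $T_d\cx X_1$, the sequence is uniformly integrable and $\nu$ has mean $\E X_1$. Theorem \ref{thm:dual}, for $\xi=(X,T_d)$ and a chain with equal coordinates, gives
\[
\sum_{k=0}^K\E\Big(T_d-\frac1d\sum_{i=1}^d\med(t^k,X_i,t^{k+1})\Big)^+-\sum_{k=1}^K\E(X_1-t^k)^+\le\frac r2 .
\]
The averages converge in $L^1$ to $m_{t^k,t^{k+1}}(U)$. Among all couplings of two given laws, $\E(\eta-\eta')^+$ is smallest for the comonotone one. Passing to quantile functions and using Fatou's lemma gives \eqref{eq:limit}.

Conversely, Theorem \ref{thm:dual} and equality of the means give $Y_1$ with the law of $X_1$, $\E(Y_1-X_1)^+\le r/2$ and $\E[Y_1\mid U]=q(U)$. Take conditionally independent copies $(X_i,Y_i)$ given $U$. Then $\frac1d\sum_{i\le d}Y_i\to q(U)$ almost surely.

(b) Note that $\gamma_\alpha(s)=\Delta_1^U(T)$ for the target $T$ of Lemma \ref{lem:one} with $A=\{U>\alpha\}$. The function $\gamma_\alpha$ is convex, nondecreasing and Lipschitz. It vanishes for $s\le m(\alpha)$, as $Y_1=X_1$ shows. So $v^\infty$ is well defined.

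Suppose $\VaR_\alpha(T_d)\ge s$ along a subsequence. A limit point $\nu$ satisfies $\nu([s,\infty))\ge1-\alpha$, so $q(U)\ge T$. By (a), $\Delta^U(T)\le r/2$. Lemma \ref{lem:one} gives $s\le v^\infty$.

Now let $s<v^\infty$. Then $s<\AVaR_\alpha(X_1)$, and $\gamma_\alpha(s)<r/2$ by convexity. We claim that both inequalities persist for some level $\beta<\alpha$. For AVaR this is continuity in the level. For $\gamma$, let $g(u)=\E[X_1^-\mid U=u]$. Then $m_{t,\infty}\ge-g$ and $m_{-\infty,t}\ge t\wedge0-g$. So for $\beta\ge\alpha/2$ and $t\le0$, the expression in the definition of $\gamma_\beta(s)$ is at most a constant minus $\alpha|t|/2$. Since $\gamma_\beta\ge0$, the supremum can be restricted to $t\ge t_0$, with $t_0$ independent of $\beta$. There the integrand is dominated by the integrable function $2(|s|+|t_0|+g)$. Hence $\gamma_\beta(s)\to\gamma_\alpha(s)$ as $\beta\uparrow\alpha$, and the claim follows.

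Lemma \ref{lem:one} and Theorem \ref{thm:dual} at level $\beta$ give $Y_1$ with cost at most $r/2$ and $\E[Y_1\mid U]\ge s$ on $\{U>\beta\}$. For conditionally independent copies and every $\varepsilon>0$,
\[
\liminf_{d\to\infty}\PP(T_d\ge s-\varepsilon)\ge1-\beta>1-\alpha .
\]
Thus $\liminf_d\VaR_\alpha(T_d)\ge s$.
\end{proof}

By \eqref{eq:DNV}, the worst case AVaR per risk converges to
\[
e=\min\Big\{\AVaR_\alpha(m(U))+\frac{r}{2(1-\alpha)},\ \AVaR_\alpha(X_1)\Big\}.
\]
If $e<\AVaR_\alpha(X_1)$ and $e<\sup m$, then
\[
\gamma_\alpha(e)\ge\int_\alpha^1(e-m)^+du>\int_\alpha^1(e-m)\,du=\frac r2,
\]
and so $v^\infty<e$. The asymptotic equivalence of the worst case VaR and AVaR, familiar from full dependence uncertainty \cite{PWW,EWW}, therefore fails at these radii, and Theorem \ref{thm:factor} gives the exact gap.

\end{document}
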